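\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathrm P}
\newcommand{\G}{\mathcal G}
\newcommand{\Gst}{\mathcal G_{\mathrm{st}}}
\newcommand{\Gcn}{\mathcal G_{\mathrm{cn}}}
\newcommand{\sign}{\operatorname{sign}}

\title{The price of signed ranks in symmetric independent component models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signed-rank tests for the mixing matrix of a symmetric independent component model can be made efficient at a prescribed source density. We determine the order of the efficiency that they must lose when the tails of the sources are unknown. The dimension is fixed, the location is known, and the mixing matrix lies in a fixed neighborhood of its null value. The sources have bounded first absolute moments and bounded Fisher information for location and scale, and all but one are bounded away from normality. Relative to an oracle that knows the alternative, the best signed-rank test needs, in the worst case, a sample larger by a factor of exact order $\sqrt{\log n}$. The factor is $\log\log n$ for contaminated normal sources and $\log\log\log n$ for Student sources. One distribution-free test attains all three orders. Chi-square tests based on linear signed-rank statistics lose at least $\log n$ and $\log\log n$ on the last two families, whatever their deterministic scores. The loss is caused by the reduction to signed ranks: a test that also uses the magnitudes of the observations has finite-sample validity and loses only a constant factor.
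\end{abstract}

\section{Introduction}\label{intro}

In an \emph{independent component} (IC) model, a $p$-variate observation is generated as
\begin{equation}\label{model}
X=\Lambda Z+\mu,
\end{equation}
where the \emph{mixing matrix} $\Lambda$ is invertible and the \emph{sources} $Z_1,\ldots,Z_p$ are independent. The density $g$ of $Z$ is a nuisance parameter. When the sources are symmetric, it can be eliminated by keeping only the marginal signed ranks of the residuals.

Ilmonen and Paindaveine \cite{IP11} carried out this program, using the invariance principle of Hallin and Werker \cite{HW03}. For a regular target density $f$, they obtained a signed-rank test for the mixing matrix that is semiparametrically efficient when $g=f$ and keeps its level when $g\neq f$. Unlike the method of Chen and Bickel \cite{CB06}, it involves no density estimation. On the basis of simulations, they also suggested that the target matters little, so that their procedures come close to being efficient uniformly in $g$.

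This paper asks how close to that goal \emph{any} signed-rank test can come. Let $d$ be the Hellinger distance between the laws of one observation under the null and under an alternative. An oracle that knows both laws separates them exactly when $nd^2\to\infty$. We say that a class of tests has \emph{boundary} $\ell_n$ on a family of source densities if some test in the class is uniformly consistent over $nd^2\gg\ell_n$, while none has nontrivial uniform power at a threshold of smaller order. In terms of sample size, the best worst-case efficiency in the class then has order $1/\ell_n$. Under the assumptions of Section~\ref{modelsec}, the boundaries are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Sources & All tests & Signed-rank tests & Linear signed-rank tests\\
\hline
Student & $1$ & $\log\log\log n$ & at least $\log\log n$\\
Contaminated normal & $1$ & $\log\log n$ & at least $\log n$\\
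General & $1$ & $\sqrt{\log n}$ & at least $\log n$\\
\hline
\end{tabular}
\end{center}
The assumptions fix $p$ and $\mu$, confine $\Lambda$ to a neighborhood of the null, bound the first absolute moments and the Fisher information of the sources, and keep all sources but one away from normality. The last column covers the tests of \cite{IP11} with known $\mu$, and allows their scores to change with $n$. So these tests can be improved within the class of signed-rank tests, by exactly the amount needed to reach the middle column. On the general class, the loss also occurs along a subsequence at one fixed density.

The reason for the loss is simple. Suppose that the first residual is $Z_1+hZ_2$. Observations with large $|Z_2|$ are the informative ones. When $Z_2$ has a large variance, most of the information may sit in the $k$ largest values of $|Z_2|$, for almost any order of magnitude of $k$, or it may be spread over several such orders. The magnitudes show where it sits. A signed-rank test has to search for it.

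Efficiency results for ranks in IC models \cite{IP11,HM15}, like the general theory in \cite{HW03,HWZ26}, hold at a fixed density. Janssen \cite{Ja00} showed that a test has substantial local power in only finitely many directions. This suggests that some loss is unavoidable, but gives no rate. That heavy tails permit source separation faster than root-$n$ was observed in \cite{SYM01}. The closest mathematical precedents concern the detection of a monotone mean vector in Gaussian noise. There, the best linear contrast loses a factor of order $\log n$ (Abelson and Tukey \cite{AT63}), and the squared minimax radius has order $\sqrt{\log n}$ (Wei, Wainwright and Guntuboyina \cite{WWG19}). We borrow from that problem the use of geometric blocks and of sparse priors on them. We also use the second moment method \cite{IS03} and the familiar $\log\log n$ cost of scanning $\log n$ scales \cite{Sp96}. Our contribution is to show that invariance turns the finite-dimensional hypothesis on $\Lambda$ into a problem of this kind, and to obtain matching bounds when all entries of $\Lambda$ may be perturbed at once. We know of no earlier determination of these boundaries for IC models.

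Section~\ref{sec2} describes the model, the scale on which alternatives are measured, and the classes of tests. Section~\ref{lowersec} gives the lower bounds and Section~\ref{uppersec} the tests that attain them. Technical results are stated in Appendix~\ref{appA}, and all proofs are in Appendix~\ref{appB}.

\section{The model, the information scale and invariance}\label{sec2}

\subsection{The model}\label{modelsec}

Fix $p\geq2$, a level $\alpha\in(0,1)$ and an invertible matrix $L_0$. We observe $n$ independent copies of \eqref{model}, with $\mu$ known. The null hypothesis is that $\Lambda$ equals $L_0$ up to the order and scales of its columns. Every matrix near $L_0$ can be written, after rescaling its columns, as $L_0(I_p+H)$, where $H$ has zero diagonal. We consider all such $H$ with Frobenius norm $\|H\|\leq1/4$. The residuals are then
\[
Y_i:=L_0^{-1}(X_i-\mu)=(I_p+H)Z_i,\qquad i=1,\ldots,n,
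\]
and the null hypothesis is $H=0$. We write $Y_{ir},Z_{ir}$ for their coordinates, and $Y_r,Z_r$ for the coordinates of a generic copy.

The density of $Z$ is $g(z)=\prod_rg_r(z_r)$, with each $g_r$ symmetric and absolutely continuous. Put $\varphi_{g_r}=-g_r'/g_r$. For a fixed constant $M$, let $\G$ be the class of all such $g$ for which
\begin{equation}\label{class}
\E|Z_r|\leq M,\qquad
\mathcal I_{g_r}:=\E[\varphi_{g_r}^2(Z_r)]\leq M,\qquad
\mathcal J_{g_r}:=\E[Z_r^2\varphi_{g_r}^2(Z_r)]\leq M
\end{equation}
for all $r$, and at least $p-1$ sources are at Kolmogorov distance at least $1/M$ from every centered normal law. The last condition is a uniform version of the usual identifiability assumption. We use three kinds of subclasses of $\G$:
\begin{itemize}
\item $\G_V$, in which all variances are at most $V\in(0,\infty]$, so that $\G_\infty=\G$;
\item $\Gcn$, in which each source has a contaminated normal law \cite{Tu60}, $(1-\varepsilon)\mathcal N(0,1)+\varepsilon\mathcal N(0,\sigma^2)$, with its own $\varepsilon\leq1/2$ and $\sigma\in[1,1/\varepsilon]$;
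\item $\Gst$, in which each source has a Student law $t_\nu$, with its own $\nu>2$.
\end{itemize}
These Student laws satisfy \eqref{class} with $M=3$. By convexity of Fisher information, so does every normal scale mixture with $\sigma\geq1$ and $\E\sigma\leq2$. We assume that $M\geq3$ is large enough for $t_5$ and for $f_\circ:=\frac12\mathcal N(0,1)+\frac12\mathcal N(0,4)$ to meet the condition on the Kolmogorov distance. Throughout, $c$ and $C$ denote positive constants that depend only on $p$, $M$ and $\alpha$.

\subsection{The information scale}

Let $d(H,g)$ be the Hellinger distance between the laws of $(I_p+H)Z$ and $Z$, that is, the $L^2$ distance between the square roots of their densities. Since the variances are unbounded on $\G$, it is not comparable to $\|H\|$. Write $\tau(x)=\max(-1,\min(1,x))$, $\tau_+=\max(\tau,0)$ and
\begin{equation}\label{psi}
\psi(H,g):=\sum_{r\neq s}\E[\tau^2(H_{rs}Z_s)].
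\end{equation}

\begin{Prop}\label{hell}
For all $H$ as above and all $g\in\G$, $c\,\psi(H,g)\leq d^2(H,g)\leq C\psi(H,g)$.
\end{Prop}

For a sequence of tests $\phi=(\phi_n)$ and a class $\mathcal K\subset\G$, define the minimal power
\[
\pi_n(\phi,\mathcal K,D):=\inf\{\E_{H,g}[\phi_n]:\ g\in\mathcal K,\ nd^2(H,g)\geq D\},
\]
with $\inf\emptyset=1$. If $D_n\to0$, then $\limsup\pi_n(\phi,\mathcal K,D_n)\leq\alpha$ on the classes above for every $\phi$ of asymptotic level $\alpha$, because $nd^2\to0$ makes the two samples indistinguishable.

\subsection{Signed-rank tests}

Let $S_{ir}$ be the sign of $Y_{ir}$, and $R^+_{ir}$ the rank of $|Y_{ir}|$ among $|Y_{1r}|,\ldots,|Y_{nr}|$. A \emph{signed-rank test} is a possibly randomized test that depends on the data only through all the $(S_{ir},R^+_{ir})$. These are the tests that are invariant under odd increasing transformations of each residual coordinate \cite[Section~2.3]{IP11}. Their null behavior does not depend on $g$. They include all tests based on ordinary marginal ranks.

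A sequence of signed-rank tests is \emph{linear} if, for a fixed $q$, it rejects when $\|T_n\|^2>\chi^2_{q,1-\alpha}$, where
\begin{equation}\label{linear}
T_n=\sum_{i=1}^n\sum_{r<s}S_{ir}S_{is}\,a_{n,rs}(R^+_{ir},R^+_{is}).
\end{equation}
Here the scores $a_{n,rs}$ are deterministic and $\R^q$-valued, and we require that, under the null, $T_n$ converges in law to $\mathcal N(0,I_q)$ and has bounded second moments. The tests of \cite[Section~3]{IP11} with a fixed target, computed at the true $\mu$, are of this form, by Theorem~A.1 of that paper.

\section{Lower bounds}\label{lowersec}

Let $V_n\to\infty$, where $V_n\equiv\infty$ is allowed. We attach a rate to each class by letting $(\mathcal K,\ell_n)$ be one of
\begin{equation}\label{pairs}
\bigl(\G_{V_n},\ \min\{V_n,\sqrt{\log n}\}\bigr),\qquad
(\Gcn,\ \log\log n),\qquad
(\Gst,\ \log\log\log n).
\end{equation}

\begin{Theor}\label{lower}
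Let $(\mathcal K,\ell_n)$ be as in \eqref{pairs}, and let $\phi$ be any sequence of signed-rank tests of asymptotic level $\alpha$. If $D_n=o(\ell_n)$, then $\limsup_n\pi_n(\phi,\mathcal K,D_n)\leq\alpha$.
\end{Theor}

The proof perturbs one known entry of $H$, in a known direction, and varies the density of one source only. All densities used have finite variances, so that they satisfy the assumptions under which \cite{IP11} establishes local asymptotic normality. The first pair in \eqref{pairs} shows that variances of order $\sqrt{\log n}$ already produce the full loss.

On the two parametric families, the loss of linear tests is exponentially larger.

\begin{Theor}\label{lowerlin}
Let $\phi$ be a linear sequence of signed-rank tests. If $D_n=o(\log n)$, then $\limsup_n\pi_n(\phi,\Gcn,D_n)\leq\alpha$. If $D_n=o(\log\log n)$, then $\limsup_n\pi_n(\phi,\Gst,D_n)\leq\alpha$.
\end{Theor}

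In these two results the least favorable density changes with $n$. On $\G$, which contains densities with infinite variance, that can be avoided.

\begin{Theor}\label{lowerfixed}
Let $\phi$ be any sequence of signed-rank tests of asymptotic level $\alpha$, and let $D_n=o(\sqrt{\log n})$. There are a fixed $g\in\G$ whose marginals are normal scale mixtures, integers $n_k\to\infty$ and matrices $H_k$ such that
\[
n_kd^2(H_k,g)\geq D_{n_k}\qquad\text{and}\qquad\limsup_k\E_{H_k,g}[\phi_{n_k}]\leq\alpha .
\]
\end{Theor}

These theorems concern signed ranks computed at $(\mu,L_0)$. They make no claim about signed ranks aligned at an estimated location, about scores estimated from the order statistics, or about one-step $R$-estimators, all of which use further information.

\section{Tests attaining the bounds}\label{uppersec}

\subsection{A multiscale rank test}

The test has one component for alternatives that are visible in the bulk of the sample, and three for alternatives that are visible in the tails. The first is the Blum--Kiefer--Rosenblatt statistic \cite{BKR61}
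\[
B_n:=\sqrt n\,\max_{r<s}\,\sup_{x,y}|\hat F_{rs}(x,y)-\hat F_r(x)\hat F_s(y)|,
\]
computed from the empirical distribution functions of the residuals. It is distribution-free under the null. Let $b_n$ be its null quantile of order $1-\alpha/4$.

For the other components, put $N=\lfloor n/2\rfloor$ and $\alpha_0=\alpha/(4p^2)$. For $r\neq s$, let $\xi^{rs}\in\{-1,1\}^N$ list the signs
\[
\sign(Y_{ir}-Y_{N+i,r}),\qquad i=1,\ldots,N,
\]
in decreasing order of $Y_{is}$. Under the null, $\xi^{rs}$ consists of independent fair signs and is independent of $(Y_{is})_{i\leq N}$.

For each integer $l\geq1$, partition $\{1,\ldots,N\}$ into the blocks on which $\lfloor l\log k\rfloor$ is constant. Let $P_l$ be the orthogonal projection onto the vectors that are constant on each block, and let $P_l^\circ$ be $P_l$ with its diagonal replaced by zeros.

For $v\in L^2(0,1)$, define $\bar v\in\R^N$ by $\bar v_k=\sqrt N\int_{(k-1)/N}^{k/N}v$. This map is a linear contraction. For a nonnegative random variable $W$, let $W^*$ be the nonincreasing function on $(0,1)$ with the same distribution as $W$. We use two finite sets of unit functions in $L^2(0,1)$.
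\begin{itemize}
\item Let $\omega_{b,\varepsilon}=(\tau_+(bG)I)^*$, where $G$ is standard normal and $I$ is an independent Bernoulli$(\varepsilon)$ variable. With $\rho=1+1/\log n$, the set $\mathcal V_{\rm cn}$ consists of the $\omega_{b,\varepsilon}/\|\omega_{b,\varepsilon}\|$ for which $b\in[1/N,\rho N]$ and $\varepsilon\in[1/N,1]$ are integer powers of $\rho$.
\item Let $v_{a,\gamma}$ be the unit function proportional to $u\mapsto\max(u,a)^{-\gamma}$. The set $\mathcal V_{\rm st}$ is a smallest $(1/\log\log n)$-net of $\{v_{a,\gamma}:1/N\leq a\leq(\log N)/N,\ 0\leq\gamma\leq1/2\}$, chosen within that family.
\end{itemize}

For $n\geq16$, the test $\phi^{\rm rank}_n$ rejects if $B_n>b_n$, or if for some $r\neq s$ one of the following holds:
\begin{align}
(\xi^{rs})'P_l^\circ\xi^{rs}&>\{2^{l+1}(l\log N+1)/\alpha_0\}^{1/2}&&\text{for some }l\geq1,\label{quad}\\
\max_{v\in\mathcal V}|\bar v'\xi^{rs}|&>\{2\log(2|\mathcal V|/\alpha_0)\}^{1/2}&&\text{for }\mathcal V=\mathcal V_{\rm cn}\text{ or }\mathcal V=\mathcal V_{\rm st}.\label{scan}
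\end{align}
It depends only on the ordinary marginal ranks. It is therefore a signed-rank test, and it uses none of $\mu$, $M$ and $V_n$.

\begin{Theor}\label{upper}
The test $\phi_n^{\rm rank}$ has level at most $\alpha$ under every source density. If $(\mathcal K,\ell_n)$ is as in \eqref{pairs} and $D_n/\ell_n\to\infty$, then $\pi_n(\phi^{\rm rank},\mathcal K,D_n)\to1$.
\end{Theor}

\subsection{A test that uses the magnitudes}

For $t>0$, let $w^s(t)\in[0,1]^N$ list the numbers $\tau_+(tY_{is})$, $i\leq N$, in decreasing order. Its entries are continuous and nondecreasing in $t$. For each integer $l$ between $1$ and the number of positive $Y_{is}$, $i\leq N$, let $w^{s,l}$ be the point on this curve with $\|w^{s,l}\|^2=l$. The test $\phi_n^{\rm mag}$ rejects if $B_n>b_n$, or if
\begin{equation}\label{mag}
l^{-1/2}|(w^{s,l})'\xi^{rs}|>\{2\log(4l^2/\alpha_0)\}^{1/2}\qquad\text{for some }r\neq s\text{ and some }l.
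\end{equation}

\begin{Theor}\label{uppermag}
The test $\phi_n^{\rm mag}$ has level at most $\alpha$ under every source density. If $D_n\to\infty$, then $\pi_n(\phi^{\rm mag},\G,D_n)\to1$.
\end{Theor}

Thus not knowing $g$ and $H$ costs only a constant factor, and the boundaries in \eqref{pairs} are the cost of discarding the magnitudes. With the magnitudes, a signal of strength $D$ can be found among $O(D)$ weight vectors, however large $n$ is. Both tests were designed for their rates, and we have not tried to optimize constants.

\appendix

\section{Technical results}\label{appA}

From now on, $H$ and $g\in\G$ may depend on $n$, and we write $\psi=\psi(H,g)$ and $d=d(H,g)$. All asymptotic statements also hold along subsequences. The first three lemmas serve the upper bounds.

\begin{Lem}\label{L1}
We have $\|H\|^2\leq C\psi$ and $d^2\leq C\psi$.
\end{Lem}

\begin{Lem}\label{L2}
Suppose that $\liminf\|H\|>0$, or that $\sqrt n\|H\|\to\infty$ and $\psi=o(\|H\|)$. Then $\PP[B_n>b_n]\to1$.
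\end{Lem}

For the next lemma, let $(r,s)$ index a largest term of \eqref{psi}. Put $h=|H_{rs}|$, $\xi=\xi^{rs}$, $w=w^s(h)$, $\mathcal Y=(Y_{is})_{i\leq N}$ and $\theta=\E[\xi\mid\mathcal Y]$. Given $\mathcal Y$, the entries of $\xi$ are independent.

\begin{Lem}\label{L3}
Suppose that $n\psi\to\infty$ and $\psi/\|H\|^2\to\infty$.

\textup{(i)} With probability tending to one, $\|\theta\|^2\leq Cn\psi$, $cn\psi\leq\|w\|^2\leq Cn\psi$, and
\[
|\theta'v|\geq c\sqrt{n\psi}\qquad\text{for all }v\in\R^N\text{ with }\bigl\|v-w/\|w\|\bigr\|\leq c.
\]

\textup{(ii)} Let $W\in[0,1]$ be defined jointly with $Z_s$, with $\E[(W-\tau_+(hZ_s))^2]=o(\psi)$. Then $c\psi\leq\|W^*\|^2\leq C\psi$ for large $n$. If deterministic functions $v_n$ satisfy $\|v_n-W^*/\|W^*\|\|\to0$, then $\|\bar v_n-w/\|w\|\|\to0$ in probability.
\end{Lem}

For the lower bounds we use alternatives of the form
\begin{equation}\label{shear}
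H=he_1e_2',\qquad h>0,\qquad g_r=f\quad\text{for all }r\neq2,
\end{equation}
where $e_r$ is the $r$th canonical vector. The \emph{profile} of such an alternative is $\omega=\tau(h|Z_2|)^*$, so that $\|\omega\|^2=\psi$. We define two families, indexed by the subsets $A\subset\{1,\ldots,J\}$ of size $m$. Both involve a parameter $\lambda\in[1,J]$.

\emph{The mixture family.} Take $f=f_\circ$ and $J=\lfloor\frac18\log_4n\rfloor$. Let $\kappa\to0$ with $\kappa\geq1/\log n$, and put
\[
h^2=\kappa/n,\qquad\sigma_j=4^jn^{1/8},\qquad\varepsilon_j=\lambda/(\kappa\sigma_j^2),\qquad j=1,\ldots,J.
\]
Let $Z_2=\sigma G$, where $G$ is standard normal and independent of $\sigma$. For each $j\in A$, $\sigma=\sigma_j$ with probability $\varepsilon_j$. With the remaining probability, $\sigma$ is drawn from a fixed, finitely supported \emph{base law} on $[1,\infty)$. Unless stated otherwise, this is the point mass at $1$. Note that
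\begin{equation}\label{smallmass}
\sum_{j\in A}\varepsilon_j\sigma_j\leq n^{-1/8}(\log n)^3\to0.
\end{equation}
For large $n$ and the default base law, therefore, $g\in\G$, $\E[Z_2^2]\leq1+m\lambda/\kappa$, and $g\in\Gcn$ if $m=1$.

\emph{The Student family.} Take $f=t_5$, $J=\lfloor\frac12\log_4\log n\rfloor$ and $m=1$. For $A=\{j\}$, put $\beta_j=4^{-j-1}$ and $h^2=\lambda\beta_j/n$, and let $g_2=t_\nu$ with $1/\nu=1/2-\beta_j$. Then $g\in\Gst$.

\begin{Lem}\label{L4}
In both families, for large $n$ and uniformly in $A,A'$,
\[
n\|\omega_A\|^2\geq cm\lambda,\qquad n\int_0^1\omega_A^4\to0,\qquad
n\langle\omega_A,\omega_{A'}\rangle\leq C\lambda\sum_{j\in A,\,k\in A'}2^{-|j-k|}+o(1).
\]
\end{Lem}

\section{Proofs}\label{appB}

We repeatedly use that $\|g_r\|_\infty\leq\|g_r'\|_1\leq\sqrt M$, and that
\begin{equation}\label{sq}
(x-y)^2\leq|x^2-y^2|\qquad\text{for }x,y\geq0.
\end{equation}

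\subsection{Proofs of Lemmas \ref{L1}--\ref{L4}}

\begin{proof}[Proof of Lemma \ref{L1}]
The bound on the densities gives $\PP[|Z_s|>1/(4\sqrt M)]\geq1/2$, and the first inequality follows.

For invertible $K$, let $\delta(K)$ be the Hellinger distance between the laws of $KZ$ and $Z$. By invariance and the triangle inequality, $\delta(K_1K_2)\leq\delta(K_1)+\delta(K_2)$. Put $K_s=I_p+\sum_{t\leq s}He_te_t'$ and $v_s=K_{s-1}^{-1}He_s$. Then
\[
K_s=K_{s-1}(I_p+v_se_s'),\qquad\|v_s\|\leq\tfrac43\|He_s\|\leq\tfrac13 .
\]
The matrix $I_p+v_se_s'$ is the product of two maps. One adds $v_{sr}z_s$ to each coordinate $r\neq s$. The other multiplies coordinate $s$ by $1+v_{ss}$. A shift of $g_r$ by $a$ has squared Hellinger size at most $\min(2,\mathcal I_{g_r}a^2/4)$. A rescaling of $g_s$ by $t$ has squared Hellinger size at most $\mathcal J_{g_s}(\log t)^2/4$. Conditioning on $Z_s$ for the first map, we get
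\[
\delta^2(I_p+v_se_s')\leq C\,\E[\min(1,\|v_s\|^2Z_s^2)]+C\|v_s\|^2\leq C\psi.
\]
Since $K_0=I_p$ and $K_p=I_p+H$, the second inequality follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Let $\beta=\max_{r<s}\sup|F_{rs}-F_rF_s|$ be the population counterpart of $B_n/\sqrt n$. The expected uniform error of a bivariate empirical distribution function is at most $C/\sqrt n$, for every distribution \cite{Ki61}. Hence $b_n=O(1)$ and $B_n=\sqrt n\beta+O_\PP(1)$, and it suffices to show that $\sqrt n\beta\to\infty$. Passing to subsequences, we may assume that the law of each source converges weakly. The limits have bounded symmetric densities, so convergence holds in Kolmogorov distance. Thus at most one limit is normal.

Suppose first that $H$ converges to a nonzero limit. The Darmois--Skitovich theorem \cite[Chapter~3]{KLR73} says that, if two linear forms in independent variables are independent, then every variable occurring in both is normal. Assume that the limiting $Y$ has pairwise independent coordinates, and that $H_{rs}\neq0$ in the limit. Then $Z_s$ is normal, so all other columns of the limiting $H$ vanish. But then $Y_s=Z_s$ and $Y_r=Z_r+H_{rs}Z_s$ are dependent, a contradiction. Hence $\liminf\beta>0$.

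Suppose next that $\psi=o(\|H\|)$. Then $H\to0$ by Lemma~\ref{L1}, and we may assume that $H/\|H\|\to\bar H$, with $\bar H_{rs}\neq0$, say. Let $a,b$ be odd, smooth and compactly supported. In $\E[a(Y_r)b(Y_s)]$, replace every term $H_{ut}Z_t$ by $\tau(H_{ut}Z_t)$. This changes the integrand on an event of probability at most $\psi$. A first-order Taylor expansion about $(Z_r,Z_s)$ then has expected remainder $O(\psi)$. By symmetry and independence, for large $n$,
\begin{equation}\label{expand}
\operatorname{Cov}[a(Y_r),b(Y_s)]=H_{rs}\E[a'(Z_r)]\E[Z_sb(Z_s)]+H_{sr}\E[Z_ra(Z_r)]\E[b'(Z_s)]+O(\psi).
\end{equation}
The truncation has disappeared here because $a$ and $b$ have compact support.

After division by $\|H\|$, the right side of \eqref{expand} converges. Suppose that the limit is zero for all $a,b$. Choose $b$ with $\E[Z_sb(Z_s)]\neq0$ under the limit law. Then the limit law of $Z_r$ satisfies $\E[a'(Z_r)]=\eta\,\E[Z_ra(Z_r)]$ for all odd $a$, where $\eta$ is a multiple of $\bar H_{sr}$. For even $a$, both sides vanish. So its density solves $g_r'=-\eta zg_r$ in the sense of distributions. It is therefore normal, and $\eta>0$. In particular $\bar H_{sr}\neq0$, and the same argument makes the limit law of $Z_s$ normal, which is impossible.

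For some $a,b$, then, the covariance in \eqref{expand} has exact order $\|H\|$. By Hoeffding's identity it equals $\iint a'(x)b'(y)\{F_{rs}(x,y)-F_r(x)F_s(y)\}\,dx\,dy$. Hence $\liminf\beta/\|H\|>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
(i) Since $\psi$ is bounded, $H\to0$. Put
\[
\zeta=\sign(Y_{1r}-Y_{N+1,r}),\quad\vartheta=\E[\zeta\mid Y_{1s}],\quad W_Y=\tau_+(hY_{1s}),\quad W_Z=\tau_+(hZ_{1s}).
\]
Up to order, the pairs $(\theta_k,w_k)$ are $N$ independent copies of $(\vartheta,W_Y)$.

The laws of $(\zeta,Y_{1s})$ and $(-\zeta,Y_{1s})$ are at squared Hellinger distance $2\E[1-(1-\vartheta^2)^{1/2}]\geq\E[\vartheta^2]$. They coincide under the null. Since they involve two observations, each is within $\sqrt2\,d$ of that null law. Hence
\begin{equation}\label{m1}
\E[\vartheta^2]\leq8d^2\leq C\psi.
\end{equation}
The choice of $(r,s)$ and the bound on first moments give
\begin{equation}\label{m2}
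\frac{\psi}{2p^2}\leq\E[W_Z^2]\leq\psi,\qquad
\E[(W_Y-W_Z)^2]\leq\E|W_Y-W_Z|\leq h\,\E|Y_{1s}-Z_{1s}|\leq C\|H\|^2=o(\psi).
\end{equation}

Write $\zeta=\sign(R+H_{rs}Z_{1s})$, where $R$ is symmetric and independent of $Z_{1s}$. The variable $R$ is the sum of $Z_{1r}-Z_{N+1,r}$ and an independent term whose first absolute moment is $O(\|H\|)$. The density of $Z_{1r}-Z_{N+1,r}$ is Lipschitz with constant $\|g_r\|_\infty\|g_r'\|_1\leq M$. Its value at zero is $\int g_r^2\geq1/(16M)$, because $\PP[|Z_r|\leq2M]\geq1/2$. So for large $n$ the density of $R$ is at least $c$ on $[-c,c]$, and $\PP[|R|<t]\geq c\tau(t)$ for all $t\geq0$. For $z>0$,
\[
\E[\zeta\mid Z_{1s}=z]=\sign(H_{rs})\,\PP[|R|<hz].
\]
Hence $|\E[\zeta W_Z]|\geq c\E[W_Z^2]$, and \eqref{m2} yields
\begin{equation}\label{m3}
|\E[\vartheta W_Y]|=|\E[\zeta W_Y]|\geq c\psi.
\end{equation}

Each of $\vartheta^2$, $W_Y^2$ and $\vartheta W_Y$ has second moment at most $C\psi$. Their sums over the sample therefore fluctuate by $O_\PP(\sqrt{n\psi})=o_\PP(n\psi)$. By \eqref{m1}--\eqref{m3}, the bounds on $\|\theta\|$ and $\|w\|$ hold, together with $|\theta'w|\geq cn\psi$, with probability tending to one. The claim on $\theta'v$ follows from the Cauchy--Schwarz inequality.

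(ii) The bounds on $\|W^*\|^2=\E[W^2]$ follow from \eqref{m2}. Attach a copy $W_i$ of $W$ to each $Z_{is}$, independently over $i$. Let $\hat W^*$ and $\hat w$ be the step functions on $(0,1)$, with steps of length $1/N$, that list the $W_i$ and the $w_k$ in decreasing order. Sorting does not increase Euclidean distances, so $\E\|\hat w-\hat W^*\|^2=o(\psi)$ by \eqref{m2}. By \eqref{sq} and the monotonicity of $\hat W^*$ and $W^*$,
\[
\E\|\hat W^*-W^*\|^2\leq\int_0^1\E\Bigl|\frac1N\sum_{i=1}^N\mathbf 1\{W_i^2>t\}-\PP[W^2>t]\Bigr|\,dt\leq\Bigl(\frac{\E[W^2]}N\Bigr)^{1/2}=o(\psi).
\]
(This is a variant of H\'ajek's inequality for monotone scores \cite{Ha61}.) Hence $\hat w/\|\hat w\|-v_n\to0$ in $L^2(0,1)$, in probability. The contraction $v\mapsto\bar v$ sends $\hat w/\|\hat w\|$ to $w/\|w\|$, which gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
\emph{The mixture family.} Let $\sigma_0$ be the largest support point of the base law, and put $\varepsilon_0=1$. For $j\geq1$ we have $h\sigma_j\leq n^{-1/4}$ and $n\varepsilon_jh^2\sigma_j^2=\lambda$. Hence
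\[
n\|\omega_A\|^2\geq m\lambda\,\E[\tau^2(G)],\qquad
n\int\omega_A^4\leq nh^4\E[Z_2^4]\leq3(\sigma_0^4/n+m\lambda n^{-1/2})\to0.
\]
Next, $|Z_2|\leq\sum_{j\in A\cup\{0\}}W_j$, where $W_0=\sigma_0|G|$ and $W_j=\sigma_j|G|\mathbf 1\{\sigma=\sigma_j\}$. Write $|Z_2|=|Z_2|^*(U)$ with $U$ uniform. For every nonincreasing $v\geq0$, the Hardy--Littlewood rearrangement inequality gives
\[
\langle|Z_2|^*,v\rangle=\E[|Z_2|v(U)]\leq\sum_j\E[W_jv(U)]\leq\sum_j\langle W_j^*,v\rangle .
\]
Applying this in each argument, we get
\[
n\langle\omega_A,\omega_{A'}\rangle\leq\kappa\sum_{j\in A\cup\{0\}}\ \sum_{k\in A'\cup\{0\}}\langle W_j^*,W_k^*\rangle .
\]
H\"older's inequality with exponents $4$ and $4/3$ gives $\langle W_j^*,W_k^*\rangle\leq C\sigma_j\sigma_k\varepsilon_j^{1/4}\varepsilon_k^{3/4}$. After multiplication by $\kappa$, this bound equals $C\lambda2^{-(k-j)}$ for $1\leq j\leq k$. It is $O(n^{-1/16}\log n)$ for $0=j<k$, and $O(\kappa)$ for $j=k=0$. The terms with a zero index thus sum to $o(1)$.

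\emph{The Student family.} Here $2<\nu\leq16/7$ and $4\beta_j\leq\nu-2\leq5\beta_j$. For $z\geq1$, the density lies between $cz^{-\nu-1}$ and $Cz^{-\nu-1}$. Since $\beta_j\geq\frac14(\log n)^{-1/2}$, we have $h^{\nu-2}\leq\exp(-c\sqrt{\log n})$. Therefore
\[
n\|\omega_{\{j\}}\|^2\geq cnh^2\int_1^{1/h}z^{1-\nu}dz=c\lambda\beta_j\frac{1-h^{\nu-2}}{\nu-2}\geq c\lambda,\qquad
n\int\omega_{\{j\}}^4\leq Cnh^\nu\leq C\lambda h^{\nu-2}\to0.
\]
Finally, $|Z_2|^*(u)\leq Cu^{\beta_j-1/2}$, so that
\[
n\langle\omega_{\{j\}},\omega_{\{k\}}\rangle\leq C\lambda\frac{\sqrt{\beta_j\beta_k}}{\beta_j+\beta_k}\leq C\lambda2^{-|j-k|}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{upper} and \ref{uppermag} and of Proposition \ref{hell}}

\emph{Levels.} Under the null, the left side of \eqref{quad} has mean zero and variance $2\|P_l^\circ\|^2\leq2(l\log N+1)$, since $P_l$ has rank at most $l\log N+1$. By Chebyshev's inequality and summation over $l$, \eqref{quad} has probability at most $\alpha_0$ for each $(r,s)$. By Hoeffding's inequality, so does each of the two events in \eqref{scan}, and so does \eqref{mag}, conditionally on $(Y_{is})_{i\leq N}$. Both tests thus have level at most $\alpha/4+3p^2\alpha_0=\alpha$.

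\emph{Reduction.} By Lemma~\ref{L1}, it suffices to show that the power tends to one along every sequence of alternatives with $n\psi/\ell_n\to\infty$, where $\ell_n=1$ for Theorem~\ref{uppermag}. We may pass to subsequences. If $\psi=O(\|H\|^2)$, then $n\|H\|^2\to\infty$, and Lemma~\ref{L2} applies both when $H\to0$ and when $\liminf\|H\|>0$. So we assume that $\psi/\|H\|^2\to\infty$ and use Lemma~\ref{L3}. For any $\mathcal Y$-measurable $v$ with $\|v\|\leq1$, the conditional variance of $v'\xi$ is at most one. For such $v$, therefore,
\begin{equation}\label{detect}
\bigl\|v-w/\|w\|\bigr\|=o_\PP(1)\quad\Longrightarrow\quad\PP\bigl[|v'\xi|\geq c\sqrt{n\psi}\,\bigr]\to1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{uppermag}]
Take $l=\lfloor\|w\|^2\rfloor$, which has order $n\psi$ with probability tending to one. The vectors $w^{s,l}$ and $w$ are ordered entrywise, so \eqref{sq} gives $\|w-w^{s,l}\|^2\leq\|w\|^2-l\leq1$. Thus \eqref{detect} applies to $v=l^{-1/2}w^{s,l}$. The corresponding threshold in \eqref{mag} has order $\sqrt{\log(n\psi)}=o(\sqrt{n\psi})$.
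\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
\emph{Step 1: $n\psi/\sqrt{\log n}\to\infty$.} Fix $l$, and let $\tilde w$ be obtained by replacing each entry of $w$ by the largest entry in its block. If $w$ has exactly $k$ entries above a given level, then $\tilde w$ has at most $e^{1/l}k$. Hence $\|\tilde w\|^2\leq e^{1/l}\|w\|^2$, and by \eqref{sq},
\[
\|w-P_lw\|^2\leq\|w-\tilde w\|^2\leq(e^{1/l}-1)\|w\|^2.
\]
For a large enough fixed $l$, Lemma~\ref{L3}(i) applies to $v=P_lw/\|w\|$. It gives $\|P_l\theta\|^2\geq cn\psi$ with probability tending to one.

Given $\mathcal Y$, the statistic $\xi'P_l^\circ\xi$ has mean $\|P_l\theta\|^2-\sum_k(P_l)_{kk}\theta_k^2$. The sum $\sum_k(P_l)_{kk}^2$ equals the sum of the reciprocal block sizes. It is bounded, because these sizes grow geometrically, apart from the last one. As $|\theta_k|\leq1$, it follows that $\sum_k(P_l)_{kk}\theta_k^2\leq C\|\theta\|$. The matrix $P_l^\circ$ has zero diagonal and operator norm at most one, so the conditional variance is at most
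\[
4\|P_l^\circ\theta\|^2+2\|P_l^\circ\|^2\leq4\|\theta\|^2+2(l\log N+1).
\]
Therefore $\xi'P_l^\circ\xi\geq cn\psi$ with probability tending to one, while the threshold in \eqref{quad} is $O(\sqrt{\log n})$. In the remaining steps we may assume that $n\psi=O(\sqrt{\log n})$.

\emph{Step 2: $\mathcal K=\G_{V_n}$.} Now $n\psi/V_n\to\infty$. Since $\psi\leq V_n\|H\|^2$, we get $\sqrt n\|H\|\to\infty$. Also $\psi=o(n^{-1/2})=o(\|H\|)$, so Lemma~\ref{L2} applies.

\emph{Step 3: $\mathcal K=\Gcn$.} Let $(\varepsilon,\sigma)$ be the parameters of $g_s$. Let $I$ indicate that $Z_s$ comes from the contaminating component, and put $W=\tau_+(hZ_s)I$. Then $\E[(W-\tau_+(hZ_s))^2]\leq h^2=o(\psi)$, and $W^*=\omega_{b,\varepsilon}$ with $b=h\sigma$. For large $n$ we have $1/N\leq\|W^*\|^2\leq\min(\varepsilon,b^2)$, and $b\leq1/\varepsilon\leq N$. Round $b$ and $\varepsilon$ up to powers of $\rho$. This increases $\omega_{b,\varepsilon}$ pointwise, and multiplies its squared norm by at most $\rho^3\to1$. By \eqref{sq}, some element of $\mathcal V_{\rm cn}$ is within $o(1)$ of $W^*/\|W^*\|$. By Lemma~\ref{L3}(ii) and \eqref{detect}, the maximum in \eqref{scan} is at least $c\sqrt{n\psi}$ with probability tending to one. Since $|\mathcal V_{\rm cn}|=O((\log n)^4)$, the threshold is $O(\sqrt{\log\log n})$.

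\emph{Step 4: $\mathcal K=\Gst$.} Let $g_s=t_\nu$. Since $\psi\leq p^2h^2\nu/(\nu-2)$, we have $\nu\to2$. For $z\geq0$, $z\leq\sqrt{\nu+z^2}\leq z+\sqrt\nu$. Integrating the density, we find a constant $c_\nu$ such that the survival function $\bar G$ of $Z_s$ satisfies
\[
\{c_\nu/(z+\sqrt\nu)\}^\nu\leq\bar G(z)\leq(c_\nu/z)^\nu,\qquad z\geq0.
\]
With $U=\bar G(Z_s)$, it follows that $|c_\nu U^{-1/\nu}-\max(Z_s,0)|\leq\sqrt\nu$. Hence
\[
W=\tau\bigl(hc_\nu\max(U,1/N)^{-1/\nu}\bigr)
\]
satisfies $\E[(W-\tau_+(hZ_s))^2]\leq\nu h^2+1/N=o(\psi)$. Moreover, $W^*/\|W^*\|=v_{a,1/\nu}$ with $a=\max\{(hc_\nu)^\nu,1/N\}$. If $a>1/N$, then $\min(a,1)\leq\|W^*\|^2=O(\sqrt{\log n}/n)$. So $a\leq(\log N)/N$ for large $n$, and some element of $\mathcal V_{\rm st}$ is within $o(1)$ of $W^*/\|W^*\|$. As in Step~3, it remains to show that $\log|\mathcal V_{\rm st}|=O(\log\log\log n)$.

If a positive function $v$ depends on a real parameter, the speed of $v/\|v\|$ in $L^2(0,1)$ is the standard deviation of the derivative of $\log v$ under the density $v^2/\|v\|^2$. For $v_{a,\gamma}$, the speed with respect to $\log a$ is thus at most $1/2$, and $\log a$ ranges over an interval of length $\log\log N$. The speed with respect to $\gamma$ is the standard deviation of $\min(x,\log(1/a))$, where $x=\log(1/u)$. Under $v_{a,\gamma}^2$, the log-density of $x$ has slope at most $-(1-2\gamma)$. So $x$ is stochastically smaller than an exponential variable of rate $1-2\gamma$, and the speed is at most $\min\{\log N,\sqrt2/(1-2\gamma)\}$. This integrates over $[0,1/2]$ to $O(\log\log n)$. Hence $|\mathcal V_{\rm st}|=O((\log\log n)^4)$.
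\end{proof}

\begin{proof}[Proof of Proposition \ref{hell}]
The upper bound is in Lemma~\ref{L1}. If the lower bound failed, there would be a sequence with $d^2/\psi\to0$. We could then choose sample sizes with $n\psi\to\infty$ and $nd^2\to0$. The proof of Theorem~\ref{uppermag} used only $n\psi\to\infty$, so $\phi^{\rm mag}$ would have power tending to one. This contradicts $nd^2\to0$.
\end{proof}

\subsection{Proofs of Theorems \ref{lower}, \ref{lowerlin} and \ref{lowerfixed}}

For both choices of $f$ in \eqref{shear}, $\varphi=\varphi_f$ is Lipschitz and $\int e^{t|\varphi|}f<\infty$ for all $t$. For $|a|\leq1$, we thus have $\log\{f(y-a)/f(y)\}=a\varphi(y)+O(a^2)$, uniformly in $y$, and
\begin{equation}\label{ratio}
\Bigl|\frac{f(y-a)}{f(y)}-1-a\varphi(y)\Bigr|\leq Ca^2e^{2|\varphi(y)|}.
\end{equation}

Under \eqref{shear}, write $|Z_{i2}|=|Z_2|^*(U_i)$ with $U_i$ uniform. The signed ranks are functions of the triples $(Y_{i1},S_{i2},U_i)$ and of the coordinates $3,\ldots,p$, and these functions do not depend on $g_2$. The coordinates $3,\ldots,p$ are independent of the triples and have a fixed law. A triple has density $\frac12f(y-sh|Z_2|^*(u))$ on $\R\times\{-1,1\}\times(0,1)$.

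Let $Q_\omega$ be the law of the whole sample when this density is replaced by $\frac12f(y-s\omega(u))$. The replacement costs at most $n\PP[h|Z_2|>1]\leq n\int\omega^4$ in total variation. By Lemma~\ref{L4}, we may therefore compute powers under $Q_{\omega_A}$. The null law is $Q_0$, \emph{whatever $g_2$ is}. This is the step that uses invariance.

By Proposition~\ref{hell} and Lemma~\ref{L4}, $nd^2\geq cm\lambda$ in both families. Let $k_n=1+\lceil C_0D_n\rceil$, where the constant $C_0$ is large enough that $m\lambda=k_n$ implies $nd^2\geq D_n$.

\begin{proof}[Proof of Theorem \ref{lower}]
By \eqref{ratio}, $f(\cdot-a)/f-1$ has mean zero and norm at most $C|a|$ in $L^2(f)$, for $|a|\leq1$. The Cauchy--Schwarz inequality gives
\[
\int\frac{dQ_\omega}{dQ_0}\frac{dQ_{\omega'}}{dQ_0}\,dQ_0\leq(1+C\langle\omega,\omega'\rangle)^n\leq\exp(Cn\langle\omega,\omega'\rangle).
\]
Cut an initial segment of $\{1,\ldots,J\}$ into $2m$ consecutive intervals of length $b=\lfloor J/(2m)\rfloor$. Form $A$ by choosing one point uniformly and independently from every second interval. Let $\bar Q$ be the resulting mixture of the $Q_{\omega_A}$. For independent uniform points $j,k$ of one interval, convexity gives
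\[
\E\exp(C\lambda2^{-|j-k|})\leq1+e^{C\lambda}\,\E[2^{-|j-k|}]\leq1+3e^{C\lambda}/b.
\]
Points from different chosen intervals are more than $b$ apart. By Lemma~\ref{L4},
\begin{equation}\label{second}
\int\Bigl(\frac{d\bar Q}{dQ_0}\Bigr)^2dQ_0\leq\exp\bigl\{o(1)+C\lambda m^22^{-b}+3me^{C\lambda}/b\bigr\}.
\end{equation}

For $\G_{V_n}$, use the mixture family with $\lambda=1$, $m=k_n$ and $\kappa=\max(2m/V_n,1/\log n)$. Then $\kappa\to0$ and $\E[Z_2^2]\leq1+V_n/2$, so that $g\in\G_{V_n}$ for large $n$. Also $m=o(\sqrt J)$, so that $m=o(b)$.

For $\Gcn$, use the mixture family with $m=1$, $\lambda=k_n$ and $\kappa=1/\log n$. For $\Gst$, use the Student family with $\lambda=k_n$. In both cases $\lambda=o(\log J)$.

In all three cases, the right side of \eqref{second} tends to one. So $\bar Q-Q_0$ tends to zero in total variation, and the average power of $\phi_n$ over $A$ is at most $\alpha+o(1)$.
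\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerlin}]
Use the mixture family with $m=1$ and $\kappa=1/\log n$, or the Student family. In both cases take $\lambda=k_n=o(J)$. Write $\omega_j=\omega_{\{j\}}$, and draw $j$ uniformly from $\{1,\ldots,J\}$.

Put $\eta_i=S_{i1}S_{i2}$ and $x_i=|Y_{i1}|$. Let $\mathcal D$ consist of all the $(x_i,U_i,S_{i2})$ and the coordinates $3,\ldots,p$. The likelihood ratio of $\mathcal D$ under $Q_{\omega_j}$ with respect to $Q_0$ is
\[
\prod_{i=1}^n\frac{f(x_i-\omega_j(U_i))+f(x_i+\omega_j(U_i))}{2f(x_i)}.
\]
The linear terms in \eqref{ratio} cancel, so its second moment is at most $\exp(Cn\int\omega_j^4)\to1$. We may therefore draw $\mathcal D$ from its null law, independently of $j$, while keeping the conditional law of the $\eta_i$. Given $\mathcal D$ and $j$, the $\eta_i$ are independent, with means
\[
\mu_{ij}=\tanh\Bigl(\frac12\log\frac{f(x_i-\omega_j(U_i))}{f(x_i+\omega_j(U_i))}\Bigr),\qquad|\mu_{ij}|\leq C(1+|\varphi(x_i)|)\,\omega_j(U_i).
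\]
By Lemma~\ref{L4}, $\max_j\sum_i\E[\mu_{ij}^4]\to0$.

Let $\Gamma$ be the $J\times J$ matrix with entries $\sum_i\mu_{ij}\mu_{ik}$. The variances of these entries tend to zero uniformly, so $\E\|\Gamma-\E\Gamma\|=o(J)$. Also $|\E\Gamma_{jk}|\leq Cn\langle\omega_j,\omega_k\rangle$, so the operator norm of $\E\Gamma$ is at most $C\lambda+o(J)$. Hence $\E\|\Gamma\|_{\rm op}=o(J)$.

By \eqref{linear}, $T_n=A_0+\sum_{i=1}^nA_i\eta_i$, with $\mathcal D$-measurable vectors $A_i$. Given $\mathcal D$ and $j$, couple each $\eta_i$, independently, with a fair sign $\eta_i^0$ from which it differs with probability $|\mu_{ij}|/2$. Then $T_n^0=A_0+\sum_iA_i\eta_i^0$ has the null law of $T_n$, and $\E\sum_{i\geq1}\|A_i\|^2\leq\E\|T_n^0\|^2=O(1)$. Splitting into squared mean and variance, and averaging over $j$, we obtain
\[
\E\bigl[\|T_n-T_n^0\|^2\mid\mathcal D\bigr]\leq\Bigl(\frac{\|\Gamma\|_{\rm op}}J+\frac2J\sum_{j=1}^J\max_i|\mu_{ij}|\Bigr)\sum_{i=1}^n\|A_i\|^2=o_\PP(1).
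\]
Thus $T_n$ converges in law to $\mathcal N(0,I_q)$ under the mixture of alternatives, and the average power tends to $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerfixed}]
We construct laws $\Pi_k$ for $\sigma$ recursively. Start with the point mass $\Pi_0$ at $1$, and $n_0=1$. Given $\Pi_{k-1}$, apply the proof of Theorem~\ref{lower} with $V_n=\infty$ and base law $\Pi_{k-1}$. The base law affects only the $o(1)$ terms in Lemma~\ref{L4}. For a large enough $n_k>n_{k-1}$, this yields $H_k$ and a finitely supported $\Pi_k$ under which $\phi_{n_k}$ has power at most $\alpha+1/k$, and $n_k\psi\geq c(1+C_0D_{n_k})$. By \eqref{smallmass}, we may also require that the mean of $\Pi_k$ exceeds that of $\Pi_{k-1}$ by at most $2^{-k}$, and that the two laws are within $2^{-k}/n_{k-1}$ in total variation.

The $\Pi_k$ converge in total variation to a law $\Pi$ on $[1,\infty)$ with mean at most $2$. The corresponding density $g$ belongs to $\G$. Since $\Pi$ is within $2^{-k}/n_k$ of $\Pi_k$, replacing $\Pi_k$ by $\Pi$ changes both the power of $\phi_{n_k}$ at $H_k$ and the value of $n_k\psi$ by at most $2^{-k}$. Take $C_0$ large enough and discard finitely many $k$. Proposition~\ref{hell} then gives $n_kd^2(H_k,g)\geq D_{n_k}$, as required.
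\end{proof}

\end{document}
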